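# The Symmetries of Deep Softplus Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when two softplus networks compute the same function, for all depths, all widths and all real parameters. The affine symmetries of the activation, which suffice for tanh, do not suffice here. Exactly one further rule is needed. It involves four neurons and is the smooth form of the mechanism by which a ReLU layer hides a hyperplane of the preceding layer. The proof uses Ax's theorem to handle irrational weights and a completeness theorem for subtraction-free radical identities to handle rational ones. We also show that functional equivalence is decidable for rational parameters, and that for integer weights it is polynomial-time equivalent to polynomial identity testing.

## 1 Introduction

A function rarely determines the network that computes it. The networks that realize a given function form its *fiber*, and the fiber limits what input-output behavior can reveal about depth, weights and hidden features. Vlačić and Bölcskei (2021) posed the general identification problem: for a given activation, describe all feedforward networks, of any architecture, that realize a given function.

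They solved this problem for tanh and related activations, where every equivalence comes from identities within one layer. Zhang and Bölcskei (2026) solved it for ReLU, where identities spanning several layers are needed. To our knowledge it has remained open for the standard smooth version of ReLU,
$$s(t)=\log(1+e^t).$$

Our starting point is the work of Gegenfurtner, Grillo and Montúfar (2026) on three-layer ReLU networks. They observe that a second-layer neuron can *hide* a first-layer hyperplane by being inactive along it. For generic bottleneck networks, they prove that hiding accounts for every symmetry that is not layerwise.

A softplus neuron is never inactive, so one might expect smoothing to destroy this mechanism. It survives as an exact identity, with a correction term in place of the sign condition. Moreover, layerwise symmetries and hiding are then complete at every depth, without any genericity assumption.

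### 1.1 Our Contributions

1. **Layerwise symmetries are incomplete.** Under all identities with one hidden layer, the fiber of a single softplus neuron splits into infinitely many classes (Proposition 2).

2. **A symmetry from layer composition.** The hiding identity gives continuous families of equivalent networks. It also relates minimal networks that no layerwise moves connect (Section 4).

3. **Complete identification.** Two softplus networks compute the same function if and only if they are connected by trivial moves and four explicit relations (Theorem 4).

4. **Radical identities.** Every identity between expressions built from positive numbers, sums, products and rational powers follows from the semifield laws (Theorem 7).

5. **Deciding equivalence.** Equivalence is decidable in polynomial space for rational parameters, and in randomized polynomial time for integer weights (Theorem 9).

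### 1.2 Related Work

Identifiability of tanh networks was proved by Sussmann (1992) for one hidden layer and by Fefferman (1994) for generic deep networks. Vlačić and Bölcskei (2021) removed genericity and allowed arbitrary acyclic graphs. Their theory describes fibers by affine symmetries of the activation, and Proposition 2 shows that no such description exists for softplus. The result closest in form to ours is that of Zhang and Bölcskei (2026), who derive ReLU equivalences from the axioms of Łukasiewicz logic. Their calculus concerns piecewise linear functions and does not apply here.

For softplus, Martinelli et al. (2024) catalogue the redundancies of one hidden layer. Yamins and Nayebi (2026) study alignment of deep networks under minimality assumptions. Their postactivation-shift identity (Appendix A.10.4) is equivalent to the case of our identity (3) in which $u$ is constant. Identity (3) itself is a form of the associativity of log-sum-exp. Our contribution is that it is the only deep identity needed.

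Calafiore, Gaubert and Possieri (2020) relate log-sum-exp networks to subtraction-free expressions. For integer exponents, the transfer of subtraction-free identities to all semifields is an elementary lemma of Berenstein, Fomin and Zelevinsky (1996), proved by clearing denominators. That argument does not handle nested radicals. Completeness can also fail in nearby languages: with variable exponents and no division, the usual laws are incomplete (Wilkie, 2000), and no finite list of laws is complete (Gurevič, 1990).

Our use of Ax (1971) is in the spirit of the structure theorem of Risch (1979). Splitting a semifield into a cancellative part and an idempotent quotient is a known device (Vechtomov and Cheraneva, 2009; see also Fritz, 2023).

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $(t)_+=\max\{0,t\}$.

**Softplus networks.** A *network* $\theta$ has inputs $x_1,\dots,x_d$ with $d\ge1$, neurons $a_1,\dots,a_n$, and $m$ outputs. A *form* is a formal real affine combination of inputs and neurons. Each neuron $a_k$ has a *preactivation* $z_k$, which is a form in the inputs and $a_1,\dots,a_{k-1}$. Each output is a form. Setting $a_k=s(z_k)$ defines $f_\theta\colon\mathbb R^d\to\mathbb R^m$.

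Layered networks are a special case. The model also covers log-sigmoid activations, log-sum-exp pooling and log-softmax layers, since $\log(e^u+e^v)=u+s(v-u)$.

**Fibers and moves.** The *fiber* of $\theta$ is the set of all networks $\eta$ with $f_\eta=f_\theta$. The *trivial moves* are:

- renumbering the neurons consistently with their dependencies;
- inserting or deleting a neuron whose outgoing weights are all zero.

A *relation* is a form $r$ that evaluates to zero because certain neurons have preactivations in a prescribed pattern. To *apply* it is to add a real multiple of $r$ to an output, or to the preactivation of a neuron that comes after all neurons involved. Every such move is reversible and preserves $f_\theta$.

Patterns are equalities of coefficient vectors, so they can be read from the parameters. The neurons in a pattern need not be distinct.

**Semifields and radical expressions.** A *radical semifield* is a set $F$ with:

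- a multiplication making $F$ an abelian group in which every element has a unique $q$-th root for each $q\ge1$;
- a commutative and associative addition over which multiplication distributes;
- a map $\mathbb R_{>0}\to F$ preserving sums and products.

There is no zero element, and addition need not be cancellative. We denote positive reals and their images in $F$ by the same symbols.

A *radical expression* $E(T_1,\dots,T_n)$ is built from variables and positive real constants by sums, products and rational powers. It can be evaluated in any radical semifield, including $\mathbb R_{>0}$.

## 3 Layerwise Symmetries

Consider any identity with one hidden layer,
$$\sum_j\alpha_j\,s(\langle w_j,t\rangle+\gamma_j)=\langle\kappa,t\rangle+\zeta\qquad\text{for all }t\in\mathbb R^p.\tag{1}$$
Suppose that $u=(u_1,\dots,u_p)$ are forms and that neurons $i_j$ have preactivations $\langle w_j,u\rangle+\gamma_j$. Then $\sum_j\alpha_ja_{i_j}-\langle\kappa,u\rangle-\zeta$ is a relation, which we call *layerwise*. These relations include all affine symmetries in the sense of Vlačić and Bölcskei. We will need only three of them.

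**Definition 1.** The constant, duplicate and flip relations are the following.

| Name | Pattern | Relation |
|---|---|---|
| constant | $z_i=\gamma\in\mathbb R$ | $a_i-s(\gamma)$ |
| duplicate | $z_j=z_i$ | $a_i-a_j$ |
| flip | $z_j=-z_i$ | $a_i-a_j-z_i$ |

Replacing $s$ by $t\mapsto t/2$ turns a network $\theta$ into an affine map. Let $L_\theta\in\mathbb R^{m\times d}$ be its linear part.

**Proposition 2.** *Trivial moves and layerwise relations preserve $L_\theta$. The networks computing $s$ fall into infinitely many classes under these moves.*

*Proof.* In (1), replace $t$ by $\lambda t$, divide by $\lambda$ and let $\lambda\to\infty$. This gives $\sum_j\alpha_j(\langle w_j,t\rangle)_+=\langle\kappa,t\rangle$. Subtracting the same equation at $-t$ gives $\frac12\sum_j\alpha_jw_j=\kappa$. Hence a layerwise relation becomes a constant function when $s$ is replaced by $t/2$, and applying it changes no linear part. Trivial moves clearly preserve $L_\theta$.

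By induction, the $k$-fold composition of $s$ is $s^{\circ k}(x)=\log(k+e^x)$. Therefore
$$s(x)=s^{\circ k}(x+\log k)-\log k.\tag{2}$$
The network on the right has $L_\theta=2^{-k}$. ∎

## 4 Symmetries from Layer Composition

ReLU hiding rests on the fact that $(u+(v)_+)_+=(u+v)_+$ whenever $u\le0$. In the setting of Gegenfurtner, Grillo and Montúfar, $u$ collects a nonpositive bias and the activations with nonpositive weights. The right side has no inner kink at $v=0$. Moving a constant between $u$ and $v$ then gives their translation symmetry.

For softplus the corresponding statement is the *hiding identity*
$$s\bigl(u+s(v)\bigr)=s(u)+s\bigl(u+v-s(u)\bigr)\qquad\text{for all }u,v\in\mathbb R.\tag{3}$$
Both sides equal $\log(1+e^u+e^{u+v})$. ReLU satisfies (3) too, and the condition $u\le0$ is exactly what makes its correction term $(u)_+$ vanish.

**Definition 3.** If $z_k=z_i+a_j$ and $z_l=z_i+z_j-a_i$, then $a_k-a_i-a_l$ is a *hiding relation*.

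**The continuous symmetry.** For every $c\in\mathbb R$, identity (3) and the flip identity give
$$s\bigl(s(x+s(-c))+c\bigr)-s(c)=s(x).$$
The first-layer bias $s(-c)$ ranges over $(0,\infty)$. As with ReLU, the hidden neuron can be translated along a half-line while later biases compensate.

**The discrete symmetry.** The function $\log(1+e^{x_1}+e^{x_2})$ equals both
$$s(x_1)+s\bigl(x_2-s(x_1)\bigr)\qquad\text{and}\qquad s(x_2)+s\bigl(x_1-s(x_2)\bigr).$$
Its Hessian has rank two, so it cannot be computed with fewer than two neurons. The two networks have $L_\theta=(\frac14,\frac12)$ and $L_\theta=(\frac12,\frac14)$. By Proposition 2, even minimal networks are not unique up to layerwise symmetries.

## 5 Fibers of Deep Softplus Networks

**Theorem 4.** *Let $\theta$ and $\eta$ be softplus networks with the same numbers of inputs and outputs and with arbitrary real parameters. Then $f_\theta=f_\eta$ if and only if $\theta$ can be transformed into $\eta$ by finitely many trivial moves and applications of constant, duplicate, flip and hiding relations.*

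We first express the moves algebraically. We then state the two main ingredients and deduce the theorem.

**Formal terms.** Let $\mathcal T_0$ be the real vector space with basis $1,x_1,\dots,x_d$. Let $\mathcal T_{k+1}$ have this basis together with one symbol $\mathsf s[u]$ for each $u\in\mathcal T_k$. The elements of $\mathcal T=\bigcup_k\mathcal T_k$ are *terms*. A term $u$ defines a function $\hat u$ on $\mathbb R^d$. A form in a network *unfolds* to a term by recursively replacing $a_k$ with $\mathsf s[z_k]$.

Let $\mathcal N$ be the smallest subspace of $\mathcal T$ with two properties. First, it contains
$$\mathsf s[\gamma]-s(\gamma),\qquad \mathsf s[u]-\mathsf s[-u]-u,\qquad \mathsf s\bigl[u+\mathsf s[v]\bigr]-\mathsf s[u]-\mathsf s\bigl[u+v-\mathsf s[u]\bigr]\tag{4}$$
for all $\gamma\in\mathbb R$ and $u,v\in\mathcal T$. Second, $u-v\in\mathcal N$ implies $\mathsf s[u]-\mathsf s[v]\in\mathcal N$.

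We write $u\equiv v$ if $u-v\in\mathcal N$. Congruent terms define the same function.

**Lemma 5.** *If corresponding outputs of $\theta$ and $\eta$ unfold to congruent terms, then $\theta$ and $\eta$ are connected by the moves of Theorem 4.*

The proof is in Appendix B. The next lemma explains the role of hiding.

**Lemma 6.** *The quotient $\mathcal T/\mathcal N$ is a radical semifield. Its multiplication is vector addition, its addition is $u\oplus v=u+\mathsf s[v-u]$, and $c>0$ is mapped to $\log c$.*

*Proof.* Rational powers are rational scalar multiples. Distributivity reads $(u+t)\oplus(v+t)=(u\oplus v)+t$ and holds by definition. The first element of (4) gives $\log c\oplus\log c'\equiv\log(c+c')$, and the second gives commutativity.

By distributivity, it suffices to check associativity when the first argument is $0$. The third element of (4), with $v-u$ in place of $v$, gives
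$$0\oplus(u\oplus v)=\mathsf s\bigl[u+\mathsf s[v-u]\bigr]\equiv\mathsf s[u]+\mathsf s\bigl[v-\mathsf s[u]\bigr]=(0\oplus u)\oplus v.\qquad∎$$

**Rational weights.** After exponentiation, a network with rational weights becomes a radical expression. An identity between such expressions might hold only through cancellations or through the choice of positive roots. The semifield laws mention neither. They nevertheless imply every such identity.

**Theorem 7.** *Let $E$ be a radical expression with $E(T)=1$ for all $T\in\mathbb R_{>0}^n$. Then $E(\xi)=1$ for every radical semifield $F$ and every $\xi\in F^n$.*

The proof is in Appendix D. The piecewise linear limit of $E$ shows that $E(\xi)$ lies in a part of $F$ where addition is cancellative. That part embeds in a ring. At each maximal ideal of this ring, a monomial change of variables lets us verify the identity by Taylor expansion.

**Irrational weights.** Call terms $b_1,\dots,b_K$ an *independent chain* if:

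- $b_k=\mathsf s[y_k]$ with $y_k\in V_{k-1}$, where $V_k=\operatorname{span}(1,x_1,\dots,x_d,b_1,\dots,b_k)\subset\mathcal T$;
- the functions $1,x_1,\dots,x_d,\hat b_1,\dots,\hat b_K$ are linearly independent over $\mathbb R$.

**Proposition 8.** *Let $b_1,\dots,b_K$ be an independent chain and let $y,w\in V_K$. If $s(\hat y)=\hat w$ as functions, then $\mathsf s[y]\equiv w$.*

The proof is in Appendix C. Ax's theorem shows that irrational powers behave as independent variables, which reduces the claim to Theorem 7.

*Proof of Theorem 4.* The moves preserve the function. For the converse, by Lemma 5 it suffices to show that every term $t$ with $\hat t=0$ lies in $\mathcal N$.

Take a network whose output unfolds to $t$, and process its neurons in order. We maintain an independent chain, initially empty, such that every processed neuron unfolds to a term congruent to an element of $V_K$.

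The preactivation of the next neuron is congruent to some $y\in V_K$, so the neuron is congruent to $\mathsf s[y]$. If $s(\hat y)=\hat w$ for some $w\in V_K$, then $\mathsf s[y]\equiv w$ by Proposition 8. Otherwise we append $b_{K+1}=\mathsf s[y]$, and the chain remains independent.

At the end, $t\equiv w$ for some $w\in V_K$. Since $\hat w=\hat t=0$, linear independence gives $w=0$. ∎

## 6 Implications for Functional Equivalence

Equivalence of ReLU networks is coNP-complete (Wurm, 2024). The translation into radical expressions places the softplus problem elsewhere. *Polynomial identity testing* (PIT) asks whether a circuit over $+,-,\times$, with variables and the constant $1$, computes the zero polynomial.

**Theorem 9.** *Consider softplus networks $\theta,\eta$ with rational parameters written in binary.*

1. *If $f_\theta=f_\eta$, then the networks remain equivalent when $s$ is replaced by $s(\beta t)/\beta$ for any $\beta>0$, or by ReLU.*
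2. *Whether $f_\theta=f_\eta$ can be decided in polynomial space.*
3. *Restricted to networks in which all weights leaving neurons are integers, this problem is polynomial-time equivalent to PIT. In particular, it lies in coRP.*

The proof is in Appendix E.

## 7 Conclusion, Limitations, and Outlook

We identified all softplus networks that realize a given function. Identities with one hidden layer do not generate the fibers. One identity with two hidden layers closes the gap at every depth, and it is the smooth form of ReLU hiding.

Theorem 4 describes fibers by generators. It does not parametrize the part of a fiber inside one architecture. Intermediate networks may be wider or deeper than the given ones and may contain skip connections. Our proof gives no bound on the number of moves. We also do not know whether equivalence can be decided in randomized polynomial time for arbitrary rational weights.

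## Appendix A. Background

We use the following known results.

**Ax's theorem** (Ax, 1971, Theorem 3). Let $\mathbb K$ be a field of characteristic zero with derivations $D_1,\dots,D_d$ whose common kernel is $C$. Let $g_j,h_j\in\mathbb K^\times$, for $j\in[N]$, satisfy $D_ih_j=h_jD_ig_j$ for all $i,j$. If the $g_j$ are linearly independent over $\mathbb Q$ modulo $C$, then
$$\operatorname{trdeg}_C C(g_1,\dots,g_N,h_1,\dots,h_N)\ge N+\operatorname{rank}(D_ig_j).$$

**The representation theorem** (Krivine, 1964; Marshall, 2008, Chapter 5). Let $B$ be a commutative $\mathbb Q$-algebra. Let $P\subseteq B$ contain $\mathbb Q_{\ge0}$ and be closed under sums and products. Suppose that $-1\notin P$, and that for each $b\in B$ there is a positive integer $N$ with $N+b\in P$. Then some ring homomorphism $B\to\mathbb R$ is nonnegative on $P$.

**Lattice-ordered groups** (Birkhoff, 1942). A partially ordered abelian group in which any two elements have a least upper bound embeds in a product of totally ordered abelian groups. The embedding preserves these least upper bounds.

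**Gordan's lemma.** Let $\mu_1,\dots,\mu_p\in\mathbb Q^n$. If no $w\in\mathbb R^n$ satisfies $\langle\mu_i,w\rangle<0$ for all $i$, then $\sum_ik_i\mu_i=0$ for some nonnegative integers $k_i$, not all zero.

**Krull's intersection theorem.** In a Noetherian local ring, the powers of the maximal ideal have intersection zero.

## Appendix B. Networks and Formal Terms

*Proof of Lemma 5.*

**Equal terms.** Suppose first that the outputs unfold to the same terms. By inserting unused neurons one at a time, we give both networks the same list of neurons: those of $\theta$, followed by those of $\eta$.

Now go through this list. If the current neuron has the same preactivation as an earlier surviving one, remove it from all later forms with the duplicate relation, and delete it. This does not change the unfolded terms.

By induction, the surviving neurons unfold to distinct basis symbols of $\mathcal T$, so unfolding is injective on forms in these neurons. The procedure acts identically on the two lists. Since the outputs have the same unfoldings, the resulting networks coincide.

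**Elementary steps.** A *context* is a map $\mathcal T\to\mathcal T$ of the form
$$C(t)=w_0+\lambda_1\mathsf s\bigl[w_1+\lambda_2\mathsf s[\,\cdots+\lambda_k\mathsf s[w_k+t]\cdots]\bigr],$$
where $k\ge0$, $w_i\in\mathcal T$ and $\lambda_i\in\mathbb R$. For $k=0$ this means $C(t)=w_0+t$. An *elementary step* replaces $C(0)$ by $C(\lambda\rho)$, where $\lambda\in\mathbb R$ and $\rho$ is one of the elements (4).

Let $\sim$ be the equivalence relation generated by elementary steps. It is preserved by adding a term, by multiplying by a scalar, and by applying $\mathsf s$. Hence $\{t:t\sim0\}$ is a subspace with both defining properties of $\mathcal N$. It follows that $u\equiv v$ implies $u\sim v$.

**Realizing one step.** It remains to realize an elementary step in one output. Consider the symbols displayed in $\rho$, those occurring in the $w_i$ and in the other outputs, and all symbols nested inside them. Build a network with one neuron for each of these symbols. Then append $k$ neurons for the brackets of $C$, so that the chosen output unfolds to $C(0)$.

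Unfolding is injective on forms in the first group of neurons. Hence the neurons displayed in $\rho$ have the pattern of a constant, flip or hiding relation $r$. Add $\lambda r$ to the preactivation of the innermost appended neuron, or to the output if $k=0$. The output now unfolds to $C(\lambda\rho)$.

The first part of the proof connects the networks used in consecutive steps, and connects the first and last of them to $\theta$ and $\eta$. ∎

## Appendix C. Irrational Weights

*Proof of Proposition 8.*

**Passing to a radical expression.** Consider the $\mathbb Q$-span of $1$ and all coefficients of the $x_i$ and $b_k$ in $y_1,\dots,y_K,y,w$. Choose a basis $\omega_1=1,\omega_2,\dots,\omega_r$ of it. Let $\xi_1,\dots,\xi_n$ be the list of terms
$$\omega_jx_i\quad(j\in[r],\ i\in[d]),\qquad\qquad\omega_jb_k\quad(2\le j\le r,\ k\in[K]).$$
Put $y_{K+1}=y$. For $k\le K+1$ we can write
$$y_k=\gamma_k+\langle\mu_k,\xi\rangle+\sum_{j<k}q_{kj}b_j,\qquad w=\gamma+\langle\mu,\xi\rangle+\sum_{j\le K}q_jb_j,$$
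where $\gamma_k,\gamma$ are real and all other coefficients are rational. With $T^\mu=\prod_iT_i^{\mu_i}$, define radical expressions
$$E_k=1+e^{\gamma_k}T^{\mu_k}\prod_{j<k}E_j^{q_{kj}},\qquad E=E_{K+1}\Bigl(e^\gamma T^\mu\prod_{j\le K}E_j^{q_j}\Bigr)^{-1}.$$

We evaluate them in two ways, each time by induction on $k$.

- In the semifield $\mathcal T/\mathcal N$, the value $E_k(\xi)$ is the class of $\mathsf s[y_k]$. So $E(\xi)$ is the class of $\mathsf s[y]-w$.
- In $\mathbb R_{>0}$, put $h_i(x)=e^{\hat\xi_i(x)}$. Then $E_k(h(x))=e^{s(\hat y_k(x))}$. By hypothesis, $E(h(x))=1$ for all $x$.

**The functions $h_i$ are algebraically independent.** We apply Ax's theorem in the fraction field of the real-analytic functions on $\mathbb R^d$, with the partial derivatives. Its field of constants is $\mathbb R$.

The $n+K$ functions $\hat\xi_i$ and $\hat b_k$ are exactly the products of an $\omega_j$ with one of $x_1,\dots,x_d,\hat b_1,\dots,\hat b_K$. Since the chain is independent, they are linearly independent over $\mathbb Q$ modulo constants. They include $x_1,\dots,x_d$, so their Jacobian has rank $d$. Together with their exponentials, they therefore generate a field of transcendence degree at least $n+K+d$ over $\mathbb R$.

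Each $e^{\hat b_k}=E_k(h)$ is algebraic over $\mathbb R(h_1,\dots,h_n)$. So that field is algebraic over
$$\mathbb R(h_1,\dots,h_n,\ \hat b_1,\dots,\hat b_K,\ x_1,\dots,x_d).$$
These $n+K+d$ generators must then be algebraically independent. In particular, $h_1,\dots,h_n$ are.

**The identity holds on the whole orthant.** The function $G=E-1$ is analytic on $\mathbb R_{>0}^n$ and algebraic over $\mathbb R(T)$. Suppose $G\ne0$. Analytic functions on the orthant form an integral domain, so there is an equation
$$P_0+P_1G+\dots+P_lG^l=0$$
with $P_i\in\mathbb R[T]$ and $P_0\neq0$. Substituting $T=h(x)$ gives $P_0(h)=0$, which contradicts algebraic independence.

Thus $E=1$ on $\mathbb R^n_{>0}$. By Theorem 7 and Lemma 6, $E(\xi)$ is the multiplicative identity of $\mathcal T/\mathcal N$, which is the class of $0$. Hence $\mathsf s[y]\equiv w$. ∎

## Appendix D. Radical Identities

Throughout this appendix, $F$ is a radical semifield, written with ordinary sum and product notation.

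### D.1 Bounded Elements

Call $a\in F$ *bounded* if $a+c=N$ for some $c\in F$ and some positive integer $N$. Any larger $N$ then works as well. The set $F_b$ of bounded elements is closed under sums and products. It contains all positive constants and all quotients $a/(a+b)$ with $a,b\in F$.

Adjoin a zero to $F_b$ and let $B$ be the ring of formal differences. It is a commutative $\mathbb R$-algebra, possibly the zero ring. The natural map $\phi\colon F_b\to B$ preserves sums and products, and $\phi(a)=\phi(b)$ if and only if $a+c=b+c$ for some $c\in F_b$.

**Lemma 10.** *If $u$ and $u^{-1}$ are bounded and $\phi(u)=1$, then $u=1$.*

*Proof.* Choose $c\in F_b$ with $u+c=1+c$. Both $c$ and $c/u$ are bounded. So there are $c',c''\in F$ and a positive integer $N$ with $c+c'=N$ and $c+c''=Nu$.

Replacing one summand $u$ at a time gives $Nu+c=N+c$. Adding $c'$ to this equation gives $Nu+N=2N$. Adding $c''$ instead gives $2Nu=N+Nu$. Hence $2Nu=2N$, and $u=1$. ∎

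A *valuation semiring* is a set $O$ with $F_b\subseteq O\subseteq F$ that is closed under sums and products and contains $a$ or $a^{-1}$ for every $a\in F$. Its *units* are the elements $a$ with $a,a^{-1}\in O$.

**Lemma 11.** *If $u$ is a unit of every valuation semiring, then $u$ and $u^{-1}$ are bounded.*

*Proof.* Write $a\preceq b$ if $a/b$ is bounded. This is a preorder compatible with multiplication, and $a+b$ is a least upper bound of $a$ and $b$. Identifying $a$ and $b$ when $a\preceq b\preceq a$ gives a lattice-ordered abelian group.

Embed this group in a product of totally ordered groups, and let $v$ be the map from $F$ to one factor. Then $v(ab)=v(a)v(b)$ and $v(a+b)=\max\{v(a),v(b)\}$. So $\{a:v(a)\le1\}$ is a valuation semiring, and $v(u)=1$. Since this holds for every factor, $u\preceq1\preceq u$. ∎

**Lemma 12.** *Let $\mathfrak m$ be a maximal ideal of $B$. Then the local $\mathbb R$-algebra $B_{\mathfrak m}$ has residue field $\mathbb R$. Let $\chi\colon B_{\mathfrak m}\to\mathbb R$ be the residue map. There is a valuation semiring $O$ to which the map $F_b\to B_{\mathfrak m}$ extends, such that the extension $\psi$ preserves sums and products and satisfies $\chi\circ\psi\ge0$.*

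*Proof.* Let $P=(\phi(F_b)\cup\{0\})+\mathfrak m$. It contains $\mathbb Q_{\ge0}$ and is closed under sums and products.

Every element of $B$ has the form $\phi(a)-\phi(b)$. If $b+c=N$, then $c$ is bounded and $N+\phi(a)-\phi(b)=\phi(a+c)\in P$. For bounded $a$, both $1+a$ and $1/(1+a)$ are bounded, so $1+\phi(a)$ is invertible in $B$. Hence $-1\notin P$.

The representation theorem gives a ring homomorphism $\chi\colon B\to\mathbb R$ that is nonnegative on $P$. It vanishes on $\mathfrak m$, because $\mathfrak m=-\mathfrak m\subseteq P$. It fixes $\mathbb R$, because the identity is the only ring endomorphism of $\mathbb R$. Thus $B/\mathfrak m=\mathbb R$, and $\chi$ induces the residue map.

Define
$$O=\{a/b:\ a,b\in F_b,\ \phi(b)\notin\mathfrak m\},\qquad\psi(a/b)=\phi(a)/\phi(b).$$
The map is well defined, since $a/b=a'/b'$ implies $ab'=a'b$ in $F_b$. The set $O$ contains $F_b$ and is closed under sums and products. The map $\psi$ preserves both operations, and $\chi\circ\psi\ge0$.

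Finally, any $t\in F$ is the quotient of the bounded elements $t/(1+t)$ and $1/(1+t)$. Their images in $B$ sum to $1$, so one of them is outside $\mathfrak m$. Hence $t\in O$ or $t^{-1}\in O$. ∎

### D.2 Monomial Charts

A *unit program* in variables $X_1,\dots,X_n$ is a sequence of expressions $Y_1,\dots,Y_p$, each of one of the forms
$$Y_k=c,\qquad Y_k=Y_iY_j,\qquad Y_k=Y_i^{-1},\qquad Y_k=Y_i^{1/q},\qquad Y_k=Y_i+X^\nu Y_j.$$
Here $i,j<k$, $c>0$, $q$ is a positive integer and $\nu\in\mathbb Z_{\ge0}^n$. Its *result* is $Y_p$.

By induction, each $Y_k$ defines a positive analytic function near every point of the *closed* orthant $\mathbb R_{\ge0}^n$.

**Lemma 13.** *Let $E$ be a radical expression equal to $1$ on $\mathbb R_{>0}^n$, let $\xi\in F^n$, and let $O$ be a valuation semiring. There are $\varepsilon\in O^n$ and a unit program $Y_1,\dots,Y_p$ such that:*

1. *$Y_p=1$ on $\mathbb R_{>0}^n$;*
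2. *$E(\xi)=Y_p(\varepsilon)$ in $F$;*
3. *every $Y_k(\varepsilon)$ is a unit of $O$.*

*Proof.*

**The cones.** Assign to each subexpression $G$ of $E$ a function $\tau_G\colon\mathbb R^n\to\mathbb R$ by
$$\tau_c=0,\quad\tau_{T_i}(w)=w_i,\quad\tau_{GH}=\tau_G+\tau_H,\quad\tau_{G^q}=q\tau_G,\quad\tau_{G+H}=\min\{\tau_G,\tau_H\}.$$
These functions are piecewise linear with rational linear pieces. Cover $\mathbb R^n$ by finitely many full-dimensional simplicial rational cones on each of which all $\tau_G$ are linear.

Write one such cone as
$$\sigma=\{w:\langle\mu_{\sigma,j},w\rangle\ge0\text{ for all }j\in[n]\},$$
where the $\mu_{\sigma,j}$ form a basis of $\mathbb Q^n$. After dividing this basis by a suitable positive integer, we have $\tau_G(w)=\sum_j\nu_j(G)\langle\mu_{\sigma,j},w\rangle$ on $\sigma$, with $\nu(G)\in\mathbb Z^n$ for every $G$.

**Factoring on a cone.** Put $X_j=T^{\mu_{\sigma,j}}$. We claim that
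$$G(T)=X^{\nu(G)}\,U_G(X)\tag{5}$$
holds in every radical semifield, where $U_G$ is the result of a unit program that does not depend on the semifield.

For a variable take $U_G=1$, and for a constant $c$ take $U_G=c$. Products and rational powers preserve the claim. For a sum $G+H$, the functions $\tau_G$, $\tau_H$ and their minimum are all linear on $\sigma$. So one of the two is the minimum throughout $\sigma$, say $\tau_G$. Then $\nu(H)-\nu(G)\ge0$ and $\nu(G+H)=\nu(G)$. We take
$$U_{G+H}=U_G+X^{\nu(H)-\nu(G)}U_H.$$

The map $T\mapsto X$ is a bijection of $\mathbb R^n_{>0}$, so $X^{\nu(E)}U_E(X)=1$ on this orthant. Let one coordinate $X_j$ tend to zero with the others fixed. Since $U_E$ has a finite positive limit, $\nu_j(E)=0$. Thus $\nu(E)=0$ and $U_E=1$ on $\mathbb R^n_{>0}$. By (5), claims 1 and 2 hold for every cone $\sigma$, with $Y_p=U_E$ and $\varepsilon_j=\xi^{\mu_{\sigma,j}}$.

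**Choosing the cone.** Suppose that every cone $\sigma$ has an index $j(\sigma)$ with $t_\sigma:=\xi^{\mu_{\sigma,j(\sigma)}}\notin O$. The cones cover $\mathbb R^n$, so no $w$ satisfies $\langle\mu_{\sigma,j(\sigma)},w\rangle<0$ for all $\sigma$. Gordan's lemma gives $\prod_\sigma t_\sigma^{k_\sigma}=1$ with nonnegative integers $k_\sigma$, not all zero.

Then some $t_\sigma$ is a product of elements $t_{\sigma'}^{-1}$, all of which lie in $O$. This is a contradiction. Hence $\varepsilon\in O^n$ for some cone, and we fix such a cone.

**Units.** Constants are units of $O$, and so are products and inverses of units.

If $a^q\in O$, then $a\in O$. Indeed, otherwise $a^{-1}\in O$, and then $a=a^q(a^{-1})^{q-1}\in O$. So roots of units are units.

Finally, let $a$ be a unit and $b\in O$. Then $a+b\in O$, and $(a+b)^{-1}=a^{-1}\cdot a/(a+b)\in O$ because the last factor is bounded. Claim 3 follows by induction. ∎

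### D.3 Verification in a Local Ring

The *equations* of a unit program are its defining equations, with inverses written as $Y_kY_i=1$ and roots as $Y_k^q=Y_i$. They are polynomial in $(X,Y)$.

**Lemma 14.** *Let $Y_1,\dots,Y_p$ be a unit program with $Y_p=1$ on $\mathbb R^n_{>0}$. Let $R$ be a commutative local $\mathbb R$-algebra with residue map $\chi\colon R\to\mathbb R$. Suppose that $(\bar X,\bar Y)\in R^{n+p}$ satisfies the equations of the program, with all $\chi(\bar X_j)\ge0$ and all $\chi(\bar Y_k)>0$. Then $\bar Y_p=1$.*

*Proof.* Put $(X^\circ,Y^\circ)=\chi(\bar X,\bar Y)$. Positive roots are unique, so $Y^\circ$ is the value of the program at $X^\circ\in\mathbb R_{\ge0}^n$.

Let $A$ be the quotient of $\mathbb R[X,Y]$ by the equations, localized at the point $(X^\circ,Y^\circ)$. It is a Noetherian local ring. There are two homomorphisms
$$A\to R\qquad\text{and}\qquad A\to\mathbb R[[X-X^\circ]].$$
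The first sends $(X,Y)$ to $(\bar X,\bar Y)$. The second sends each $Y_k$ to its Taylor series at $X^\circ$. Both are defined on the localization, since a polynomial that is nonzero at $(X^\circ,Y^\circ)$ has an invertible image.

Let $I\subset A$ be the ideal generated by the $X_j-X_j^\circ$. We show by induction that $Y_k-Y_k^\circ\in I$. This is immediate from the equation for $Y_k$, except in the case of a root. In that case the induction hypothesis gives
$$(Y_k-Y_k^\circ)\sum_{l=0}^{q-1}Y_k^l\,(Y_k^\circ)^{q-1-l}=Y_i-Y_i^\circ\in I.$$
The sum has value $q(Y_k^\circ)^{q-1}\neq0$ at the point, so it is invertible in $A$. Therefore $I$ is the maximal ideal of $A$, and $A=\mathbb R+I$.

It follows that, for every $N$, each $g\in A$ is congruent modulo $I^N$ to a polynomial in $X-X^\circ$ of degree less than $N$. The second homomorphism shows that this polynomial is the Taylor polynomial of $g$. If the Taylor series of $g$ vanishes, then $g\in\bigcap_NI^N$, and $g=0$ by Krull's theorem.

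Every neighborhood of $X^\circ$ meets the open orthant, so the analytic function $Y_p-1$ has zero Taylor series at $X^\circ$. Hence $Y_p=1$ in $A$. The first homomorphism gives $\bar Y_p=1$. ∎

### D.4 Proof of Theorem 7

We may assume $n\ge1$. Put $u=E(\xi)$. By Lemma 13, $u$ is a unit of every valuation semiring. By Lemma 11, both $u$ and $u^{-1}$ are bounded.

Let $\mathfrak m$ be a maximal ideal of $B$, and take $O,\psi,\chi$ from Lemma 12. Apply Lemma 13 to $O$, and set $\bar X_j=\psi(\varepsilon_j)$ and $\bar Y_k=\psi(Y_k(\varepsilon))$. These elements satisfy the equations of the program, because $\psi$ preserves sums, products and constants. Their residues are nonnegative. The residues of the $\bar Y_k$ are nonzero, since the $Y_k(\varepsilon)$ are units of $O$. Lemma 14 gives $\psi(u)=\bar Y_p=1$.

Thus $\phi(u)-1$ vanishes in the localization of $B$ at every maximal ideal, so it vanishes in $B$. By Lemma 10, $u=1$. ∎

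## Appendix E. Functional Equivalence

*Proof of Theorem 9.* We first treat one output. Introduce a variable $T_0$ for the number $e$. To a neuron with preactivation $\gamma+\sum_iw_ix_i+\sum_{j<k}q_ja_j$, assign the radical expression
$$E_k=1+T_0^{\gamma}\prod_iT_i^{w_i}\prod_{j<k}E_j^{q_j}.$$
Define $E_\theta$ from the output form in the same way, without the summand $1$. By induction, the network with activation $s(\beta t)/\beta$ computes
$$\beta^{-1}\log E_\theta\bigl(e^\beta,e^{\beta x_1},\dots,e^{\beta x_d}\bigr).\tag{6}$$

Let $Z$ be the set of $t>0$ such that $E_\theta(t,\cdot)=E_\eta(t,\cdot)$ on $\mathbb R^d_{>0}$. It is defined by a first-order formula over the reals with rational coefficients. By Tarski's quantifier elimination, it is a finite union of points and intervals whose finite boundary points are algebraic.

If $f_\theta=f_\eta$, then $Z$ contains the transcendental number $e$, and hence contains an interval. By analyticity we obtain the forward implication in
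$$f_\theta=f_\eta\quad\Longleftrightarrow\quad E_\theta=E_\eta\ \text{ on }\mathbb R_{>0}^{d+1}.\tag{7}$$
The reverse implication is (6) with $\beta=1$.

**Part 1.** This follows from (6) and (7). The ReLU statement is the limit $\beta\to\infty$.

**Part 2.** Introduce a positive variable for each $E_k$ and for each rational power. Express $Y=X^{p/q}$ as $Y^q=X^p$, using repeated squaring and moving negative powers to the other side. The failure of (7) becomes an existential sentence over the reals of polynomial length. Such sentences can be decided in polynomial space (Canny, 1988). Several outputs are checked one at a time.

**Part 3.** Substitute $T_i^Q$ for each $T_i$, where $Q$ is the product of all denominators in the two networks. All exponents are now integers of polynomial bit length. By tracking numerators and denominators and using repeated squaring, we write $E_\theta$ and $E_\eta$ as quotients of circuits of polynomial size. Cross-multiplication turns (7) into a PIT instance. Several outputs are combined by a sum of squares. PIT lies in coRP (Ibarra and Moran, 1983).

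Conversely, take a PIT instance. Represent each gate as a difference $P-Q$ of two circuits over $+$ and $\times$. Start from $T_i=(T_i+1)-1$ and $1=(1+1)-1$. Sums and differences of such pairs are immediate, and for products we use
$$(P-Q)(P'-Q')=(PP'+QQ')-(PQ'+QP').$$
The size grows by a constant factor, and every new gate is positive on the positive orthant.

Now put $T_i=e^{x_i}$ and take logarithms. A product gate adds two forms. A sum gate turns forms $u,v$ into $u+s(v-u)$ and costs one neuron. The two parts of the output gate become two softplus networks with integer parameters of polynomial bit length. They are equivalent exactly when the original circuit computes the zero polynomial. ∎
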